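\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\def\x{\mathbf{x}}
\def\bk{\mathbf{k}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\D{\mathcal{D}}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{Nonnegativity can destroy almost everywhere convergence\\ in multivariate inverse moment problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A square integrable density $u$ on the box $[-1,1]^n$, with Lebesgue measure, can be estimated from its moments up to order $d$ by the polynomial of degree at most $d$ with least mean squared error. Without constraints, these estimates converge to $u$ almost everywhere. We show that for $n\geq2$ this fails once the polynomial is required to be nonnegative on the box, to have a Putinar certificate, or to be a sum of squares. For a generic density in the sense of Baire, the constrained estimates have lower limit $0$ and upper limit at least $2u$ at almost every point. There is also a compact set of nearly full measure whose indicator function has estimates that diverge at almost every point of the set. We determine exactly which degrees are safe: the constrained estimates converge almost everywhere along a prescribed infinite set of degrees, for every square integrable density, if and only if this set is a finite union of lacunary sequences.
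\end{abstract}

\section{Introduction}

In an inverse moment problem one knows the moments of a density $u\geq0$ up to some order $d$ and wants to recover $u$. Henrion, Lasserre and Mevissen \cite{hlm} proposed to minimize $\int(u-p)^2d\lambda$ over polynomials $p$ of degree at most $d$, where $\lambda$ is a reference measure. Up to an additive constant, this objective depends only on the known moments. The unconstrained minimizer, used earlier in image analysis \cite{teague}, can take negative values. For this reason \cite{hlm} also minimizes over polynomials that have a Putinar certificate of nonnegativity, which is a semidefinite program. Both estimates converge to $u$ in $L^2$. More recently, algorithms for least squares approximation under an exact nonnegativity constraint were given in \cite{zala}, and the $L^2$ approximation of nonnegative polynomials by sums of squares was established under Carleman's condition in \cite{henrion}. For univariate error bounds in $L^p$ see \cite{hu}.

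Much is known about pointwise convergence when there is no constraint. Fourier series of $L^2$ functions converge almost everywhere \cite{carleson,hunt}. So do Legendre series \cite{pollard} and polygonal partial sums of multiple Fourier series \cite{feffconv,sjolin}. The divergence examples for double Fourier series in \cite{feffdiv,karagulyan,goginava} let the shape of the summation region vary, which does not happen when one truncates by total degree. None of these results applies to the constrained estimate, which depends nonlinearly on $u$.

{\bf Motivation.} When $u$ describes a shape or solves a differential equation, the estimate is read pointwise. From $L^2$ convergence, \cite{hlm} deduces almost everywhere convergence, or equivalently almost uniform convergence, along some subsequence of degrees. That subsequence depends on the unknown density. In Remark 4 and the conclusion of \cite{hlm}, almost uniform convergence is stated with no mention of a subsequence. We ask whether the subsequence can indeed be dropped, and if not, which subsequences can be fixed in advance.

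\subsection*{Contribution}

We answer both questions for Lebesgue measure on $[-1,1]^n$ with $n\geq2$. The answers hold for any closed convex constraint set that contains the sums of squares of degree at most $d$ and consists of polynomials of degree at most $d$ nonnegative on the box.

(a) Along a finite union of lacunary sequences of degrees, the constrained estimates converge almost everywhere for every density in $L^2$.

(b) Along any other infinite set of degrees, and in particular along the full sequence, the estimates of a generic density $u\in L^2$ have lower limit $0$ and upper limit at least $2u$ almost everywhere. The same happens for some density $u\geq1$ that lies in every $L^q$, $q<\infty$.

(c) Along any such set of degrees, divergence also occurs in shape recovery. There is a compact set $K$ of nearly full measure such that the estimates of its indicator function diverge almost everywhere on $K$.

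The divergence is caused by the constraint. The unconstrained estimates of the same densities converge almost everywhere along the full sequence, and so do their positive parts. To our knowledge, no almost everywhere divergence result was known for nonnegative least squares polynomial approximation with Lebesgue measure on a box.

The proof of (a) follows Kolmogorov's comparison of lacunary partial sums with positive means \cite{kolm24}. For (b) and (c) we borrow two classical ideas. The tails of many Dirichlet kernels can be made to add in phase \cite{kolm23}, and a frequency cutoff in one variable can act as a spatial cutoff in another \cite{feffdiv}. Here the Dirichlet kernels are produced by the Lagrange multiplier of the constraint; corrections of this form also appear in the algorithms of \cite{zala}. We perturb a density on many thin parallel strips, chosen so that changing the degree activates the constraint on one pair of strips after another. Just beyond the last active strip the corrections add up to a large oscillation. The main work is to control the multiplier in this interacting problem.

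\subsection*{Outline of the paper}

Section \ref{secPrelim} states the main theorem and treats the unconstrained estimate. Section \ref{secConv} proves convergence along lacunary degrees. Section \ref{secDiv} constructs the divergent examples.

\section{Notation, definitions and preliminaries}\label{secPrelim}

\subsection{Notation and definitions}

Let $\Omega=[-1,1]^n$, let $\lambda$ be Lebesgue measure, and let $L^2_+$ be the cone of nonnegative functions in $L^2(\Omega,\lambda)$. Densities are not normalized. Inside the space $\R[\x]_d$ of polynomials of total degree at most $d$, let $\Sigma_d$ be the cone of sums of squares and $P_d$ the cone of polynomials nonnegative on $\Omega$. The indicator function of $K$ is $I_K$, and $\T=\R/2\pi\Z$. Unless stated otherwise, $c$ and $C$ are positive constants that depend at most on $n$.

A set $\D\subset\N$ is called {\it thin} if $\sup_N\#(\D\cap[N,2N])<\infty$. Equivalently, $\D$ is a finite union of lacunary sequences, that is, of sequences with $\inf_k d_{k+1}/d_k>1$.

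We use four classical facts. Let $\ell_k$ be the orthonormal Legendre polynomials on $[-1,1]$.

\begin{itemize}
\item[(F1)] (Carleson--Hunt \cite{carleson,hunt}.) $\int_\T\sup_d|\sum_{k=0}^dc_ke^{\ii kt}|^2dt\leq C\sum_k|c_k|^2$.
\item[(F2)] (Laplace's formula \cite[Theorem 8.21.2]{szego}.) Uniformly on compact subsets of $(0,\pi)$, one has $\ell_k(\cos\theta)=a(\theta)e^{\ii k\theta}+\overline{a(\theta)}e^{-\ii k\theta}+O(1/(k+1))$, with $a$ continuous.
\item[(F3)] (Fej\'er \cite{fejer}.) If $f\geq0$ on $[-1,1]$, then so is its Ces\`aro mean
\[\sigma_rf:=\sum_{k=0}^r\frac{(r-k+1)(r-k+2)}{(r+1)(r+2)}\langle f,\ell_k\rangle\ell_k.\]
\item[(F4)] (Matrix Fej\'er--Riesz theorem \cite{rosenblum}.) A positive semidefinite matrix trigonometric polynomial of degree at most $L$ in one variable $t$ equals $Y^*Y$, where $Y$ is a square matrix polynomial in $e^{\ii t}$ of degree at most $L$.
\end{itemize}

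\subsection{Problem statement and main result}

For each $d$ fix a closed convex set $\mathcal C_d$ with
\begin{equation}\label{cones}
\Sigma_d\subset\mathcal C_d\subset P_d.
\end{equation}
This covers the exact nonnegativity constraint and the Putinar constraint of \cite[\S3.2]{hlm}. The unconstrained and constrained estimates are
\[S_du:=\arg\min_{p\in\R[\x]_d}\|u-p\|_2,\qquad T_du:=\arg\min_{p\in\mathcal C_d}\|u-p\|_2.\]
The map $T_d$ is $1$-Lipschitz, $T_d0=0$, and
\begin{equation}\label{vi}
\langle u-T_du,\,q-T_du\rangle\leq0\qquad\forall q\in\mathcal C_d.
\end{equation}
By Pythagoras' theorem $T_d=T_dS_d$. Hence, for fixed $d$, weak convergence $u_i\to u$ in $L^2$ implies $T_du_i\to T_du$ uniformly on $\Omega$.

\begin{thm}\label{main}
There is an absolute constant $\delta_0>0$ such that the following holds. Let $n\geq2$, assume (\ref{cones}), and let $\D\subset\N$ be infinite. All limits are taken as $d\to\infty$ in $\D$.
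\begin{itemize}
\item[(a)] If $\D$ is thin, then $T_du\to u$ almost everywhere for every $u\in L^2_+$.
\item[(b)] If $\D$ is not thin, then the densities $u$ with
\[\liminf T_du=0\quad\text{and}\quad\limsup T_du\geq2u\quad\text{almost everywhere on }\Omega\]
form a residual subset of $L^2_+$. One of them satisfies $u\geq1$ and $u\in L^q$ for all $q<\infty$.
\item[(c)] If $\D$ is not thin and $\epsilon>0$, there is a compact set $K\subset\Omega$ with $\lambda(\Omega\setminus K)<\epsilon$ such that
\[\liminf T_dI_K\leq1-\delta_0\quad\text{and}\quad\limsup T_dI_K\geq1+\delta_0\quad\text{almost everywhere on }K.\]
\end{itemize}
\end{thm}

\subsection{The unconstrained estimate}

The next statement is a routine consequence of Carleson's theorem, in the manner of \cite{feffconv,pollard}. We need it both for comparison and for part (a).

\begin{prop}\label{propLin}
For every $n\geq1$ and $u\in L^2(\Omega,\lambda)$, $S_du\to u$ almost everywhere as $d\to\infty$ in $\N$.
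\end{prop}
\begin{proof}
Write $u=\sum_\bk c_\bk\prod_i\ell_{k_i}(x_i)$ and $x_i=\cos\theta_i$, and restrict $\x$ to a compact subset $\Omega'$ of the interior. By (F2), $S_du$ splits into $3^n$ sums. Up to sign changes of the $\theta_i$ and a bounded factor, each has the form
\[\sum_{\bk'}r_{\bk'}(\theta')\sum_{|\bk''|\leq d-|\bk'|}c_{\bk',\bk''}\,e^{\ii\bk''\cdot\theta''},\qquad\text{where }\sum_{\bk'}\sup|r_{\bk'}|^2<\infty\]
and the variables are divided into two groups. Adding the same $t$ to all coordinates of $\theta''$ turns the inner sum into a partial sum of a Fourier series in $t$. By (F1) and Fubini's theorem, the supremum of its modulus over $d$ has $L^2$ norm at most $C(\sum_{\bk''}|c_{\bk',\bk''}|^2)^{1/2}$. The Cauchy--Schwarz inequality in $\bk'$ gives $\|\sup_d|S_du|\|_{L^2(\Omega')}\leq C(\Omega')\|u\|_2$. The claim follows because it holds on the dense set of polynomials.
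\end{proof}

\section{Convergence along thin sets of degrees}\label{secConv}

We compare $T_d$ with a linear operator that sends densities to sums of squares.

\begin{lem}\label{lemLambda}
For $d\geq2n$ there are linear operators $\Lambda_d$ on $L^2(\Omega,\lambda)$ such that $\Lambda_d=\Lambda_dS_d$, $\Lambda_d(L^2_+)\subset\Sigma_d$, and
\begin{equation}\label{jackson}
\|\Lambda_dq-q\|_2\leq C\sqrt{(m+1)/d}\;\|q\|_2\qquad\forall m\in\N,\ q\in\R[\x]_m.
\end{equation}
\end{lem}
\begin{proof}
We start with one variable. Let $J(t)$ be the positive multiple of $(\sin(rt/2)/\sin(t/2))^2$ with $\int_{-\pi}^\pi J^2=1$. Then $J(t)\leq Cr^{1/2}(1+r\dist(t,2\pi\Z))^{-2}$. Put
\[B_rf(\cos\theta):=\int_{1/r}^{\pi-1/r}\big(J(\theta-\varphi)+J(\theta+\varphi)\big)^2f(\cos\varphi)\,d\varphi.\]
The bracket is a polynomial in $\cos\theta$ of degree less than $r$. For $\theta,\varphi\in[0,\pi]$ we have $\dist(\theta+\varphi,2\pi\Z)\geq\max(|\theta-\varphi|,\sin\theta)$, so the kernel is at most $Cr(1+r|\theta-\varphi|)^{-4}$. Moreover $\int_0^\pi(J(\theta-\varphi)^2+J(\theta+\varphi)^2)d\varphi=1$. Bounding the cross term and the two omitted intervals therefore gives
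\begin{equation}\label{Bone}
|B_r1-1|\leq C/(1+r\sin\theta).
\end{equation}
If $\varphi\in[1/r,\pi-1/r]$ and $\xi$ lies between $\theta$ and $\varphi$, endpoints included, then
\begin{equation}\label{sines}
\sin\theta\leq C(1+r|\theta-\varphi|)\sin\xi.
\end{equation}
Since $\|f\|_2^2=\int_0^\pi f(\cos\theta)^2\sin\theta\,d\theta$, inequality (\ref{sines}) with $\xi=\varphi$ and Young's inequality give $\|B_r\|\leq C$.

Let $\deg q\leq m<r$. The Legendre expansion gives $\|q\|_\infty\leq(m+1)\|q\|_2$, and the Legendre differential equation gives $\int(1-x^2)q'^2\leq m(m+1)\|q\|_2^2$. Write $q(\cos\varphi)-q(\cos\theta)$ as the integral of its derivative. By (\ref{sines}) and Minkowski's inequality,
\[\|B_rq-qB_r1\|_2\leq C(m+1)\|q\|_2\int_\R\frac{r|t|\,dt}{(1+r|t|)^{7/2}}\leq C\frac{m+1}r\|q\|_2.\]
Next use (\ref{Bone}) and split the interval at $\sin\theta=\epsilon:=((m+1)r)^{-1/2}$:
\[\|q(B_r1-1)\|_2^2\leq C\big((m+1)^2\epsilon^2+(r\epsilon)^{-2}\big)\|q\|_2^2\leq C\frac{m+1}r\|q\|_2^2.\]
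Also $\|\sigma_r\|\leq1$ and $\|\sigma_rq-q\|_2\leq(2m/r)\|q\|_2$. Hence $\|B_r\sigma_rq-q\|_2\leq C\sqrt{(m+1)/r}\,\|q\|_2$. For $m\geq r$ the same bound follows from $\|B_r\sigma_r\|\leq C$.

Let $\Lambda_d$ apply $B_r\sigma_r$ in each variable, with $r=\lfloor d/(2n)\rfloor$. Then $\Lambda_d=\Lambda_dS_d$, and (\ref{jackson}) follows by treating one variable at a time. For $u\geq0$, (F3) shows that $\Lambda_du$ is an integral of squares of degree at most $d$ against a nonnegative weight. So it belongs to the closed cone $\Sigma_d$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{main}(a):}
Let $u_j$ be the part of the Legendre expansion of $u$ with total degree in $[2^j-1,2^{j+1}-1)$. Since $\Lambda_du\in\mathcal C_d$,
\[\|T_du-S_du\|_2\leq\|\Lambda_dS_du-S_du\|_2\leq C\sum_{2^j\leq d+1}(2^j/d)^{1/2}\|u_j\|_2.\]
We may assume $\min\D\geq2n$. By the Cauchy--Schwarz inequality and thinness,
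\[\sum_{d\in\D}\|T_du-S_du\|_2^2\leq C\sum_j\|u_j\|_2^2\sum_{d\in\D,\ d+1\geq2^j}(2^j/d)^{1/2}<\infty.\]
Thus $T_du-S_du\to0$ almost everywhere along $\D$, and Proposition \ref{propLin} concludes.\hfill$\Box$

\begin{rem}
{\rm This proof works for all $n\geq1$ and does not use $\mathcal C_d\subset P_d$. So part (a) also holds for the localizing matrix relaxation of \cite[\S3.2]{hlm}.}
\end{rem}

\section{Divergence along all other sets of degrees}\label{secDiv}

\subsection{A periodic model problem}\label{secModel}

In this subsection all constants are absolute. Let $0<\rho\leq\rho_0$, where $\rho_0$ is a small absolute constant, and put
\[\eta:=\rho^3,\qquad\alpha:=\frac{\rho^4}{6\pi},\qquad\beta_0:=(1+\sqrt\rho)\,\alpha.\]
Fix $\beta\in[\beta_0,1]$. Let $A$ be a multiple of $8$, sufficiently large in terms of $\rho$, and put
\[M:=\lfloor e^{\rho A}\rfloor,\qquad L:=2AM,\qquad\T_L:=\R/2\pi L\Z,\qquad t_j:=2\pi Aj.\]
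The circle $\T_L$ is the union of the $2M$ {\it cells} $|t-t_j|\leq\pi A$, $j=1,\ldots,2M$. The model has background level $\beta$ and a strip of bounded width around each $t_j$. The constraint will be violated by $\eta$ on the active strips, and the resulting oscillation will have amplitude $\alpha$.

{\it The profile across a strip.} Define $h_*$ by
\[h_*(8t):=\int_0^13(1-\xi)^2\cos(\xi t)\,d\xi=\frac{6(t-\sin t)}{t^3}.\]
Then $h_*(0)=1$ and $c/(1+t^2)\leq h_*(t)\leq1/(1+ct^2)$. With $\sinc t=\sin t/t$, let
\[h(t):=h_*(t)\sinc(t/2A)^{A/4},\qquad h_j(t):=\sum_{k\in\Z}h(t-t_j-2\pi Lk).\]
The Fourier transform of $h$ is supported in $[-\frac14,\frac14]$, so $h_j$ is a nonnegative trigonometric polynomial on $\T_L$ with frequencies in this interval. We have $\sum_{j\in\Z}\sinc^2(x-\pi j)=1$, and $|\sinc x|\leq2/\pi$ for $|x|\geq\pi/2$. Therefore $\sum_jh_j\leq1$, $h_j(t_j)=1$, and
\begin{equation}\label{tiny}
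0\leq\sum_jh_j(t)-h(t-t_i)\leq(2/\pi)^{A/4-2}\leq3e^{-A/10}\qquad\text{if }|t-t_i|\leq\pi A.
\end{equation}

{\it The profile along a strip.} Let
\[g(s):=\tfrac{1+\eta}9(5+4\cos s-\cos2s)=\tfrac{8(1+\eta)}9\big(1-\sin^4\tfrac s2\big)\in[0,\tfrac9{10}].\]
Its Fourier truncations are $g_0:=\frac59(1+\eta)$ and $g_1(s):=\frac{1+\eta}9(5+4\cos s)$. Of the three functions $g_0,g_1,g$, only $g_1$ exceeds $1$, and its maximum is $g_1(0)=1+\eta$.

{\it The model.} Let $V$ be the space of real trigonometric polynomials on $\T_L\times\T$ built from the characters $e^{\ii(lt/L+l's)}$ with $|l|\leq L$ and $|l'|\leq1$. For normalized Haar measure, its reproducing kernel is $(2L+1)\kappa$, where
\begin{equation}\label{kernel}
\kappa(t,s):=\frac{1+2\cos s}{2L+1}\sum_{|l|\leq L}e^{\ii lt/L}=(1+2\cos s)\,\frac{\sin t\cot(t/2L)+\cos t}{2L+1}.
\end{equation}
Note that $3-C(t^2+s^2)\leq\kappa\leq3$, and $|\kappa|\leq C/(1+|t|)$ for $|t|\leq\pi L$.

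Fix an integer $m\in[M/4,M/2]$ and phases $\phi\in\T^m$. The strips $j\leq2m$ are called {\it active}. For them put $a_j:=\phi_{\lceil j/2\rceil}+\pi j$ and $\gamma_j(s):=g_1(s-a_j)$. For $j>2m$ put $\gamma_j:=9/10$. Define $f_\phi\in V$ by
\begin{equation}\label{data}
f_\phi(t,s):=\beta\Big(1-\sum_jh_j(t)\Big)+\sum_jh_j(t)\big(1-h_j(t)\gamma_j(s)\big).
\end{equation}
Let $p_\phi$ be the nonnegative element of $V$ closest to $f_\phi$ in $L^2$. Both $f_\phi$ and $p_\phi$ are Lipschitz functions of $\phi$.

\begin{lem}\label{lemModel}
One has $p_\phi=f_\phi+\kappa*\nu_\phi$ for a measure $\nu_\phi\geq0$ of mass at most $M$, which is carried by the zeros of $p_\phi$ in the active cells. Moreover, for all $s$ and $\phi$,
\begin{equation}\label{wave}
p_\phi(t,s)=\beta+\alpha\sin t+O(\rho\alpha)\qquad\text{if }t\in\Delta_m:=[t_{2m}+\pi A/2,\;t_{2m}+\pi A].
\end{equation}
\end{lem}
\begin{proof}
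Write $f=f_\phi$. We first impose nonnegativity only on the union $W$ of the windows
\[W_j:=\{|t-t_j|\leq\rho,\ |s-a_j|\leq\rho\},\qquad j\leq2m.\]
Let $p$ be the projection of $f$ onto the cone $\{q\in V:q\geq0\text{ on }W\}$. The dual cone consists of the functions $\kappa*\nu$ with $\nu\geq0$ carried by $W$. Indeed, this set is closed because the mean of $\kappa*\nu$ controls the mass of $\nu$. Hence $p=f+\kappa*\nu$ for such a $\nu$, and $p=0$ on its support. Let $\nu_j$ be the restriction of $\nu$ to $W_j$, with $\nu_j=0$ for $j>2m$. On the $i$-th cell write
\[p=f+\kappa*\nu_i+\Psi_i,\qquad\Psi_i:=\sum_{j\neq i}\kappa*\nu_j.\]
We estimate these terms and then show that $p\geq0$ everywhere, which gives $p=p_\phi$.

{\it Step 1: the masses.} Let $\bar\nu$ be the largest of the masses $|\nu_j|$. The decay of $\kappa$ gives $|\Psi_i|\leq C\bar\nu A^{-1}\log M\leq C\rho\bar\nu$. By (\ref{data}), $f\geq-\eta$ everywhere and $f(t_i,a_i)=-\eta$ for $i\leq2m$. In particular $\bar\nu>0$. At a point of the support of a $\nu_i$ of maximal mass we get $0=p\geq-\eta+(3-C\rho)\bar\nu$. At the center of any window $W_i$ we get $0\leq p\leq-\eta+3|\nu_i|+C\rho\bar\nu$. Therefore
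\begin{equation}\label{mass}
|\nu_j|=\tfrac\eta3(1+O(\rho))\qquad\forall j\leq2m.
\end{equation}

{\it Step 2: the contribution of the other cells.} Let $t$ lie in the $i$-th cell and let $j\neq i$ be active. Write $|j-i|$ for the distance modulo $2M$, and put $c_j:=\frac1{2L}\cot\frac{t-t_j}{2L}$. For $(t',s')\in W_j$ we have $\sin(t-t')=\sin t+O(\rho)$, because $t_j\in2\pi\Z$. So (\ref{kernel}) and (\ref{mass}) give
\[\kappa*\nu_j=\frac\eta3\,c_j\sin t\,\big(1+2\cos(s-a_j)\big)+O\Big(\frac{\rho\eta}{A|j-i|}+\frac\eta L\Big).\]
The error terms add up to $O(\rho^2\eta+\eta/A)=O(\rho\alpha)$.

The cosines take opposite values on the two members of a pair $\{2k-1,2k\}$. If the pair does not contain $i$, then $|c_{2k}-c_{2k-1}|\leq C/(A|2k-i|^2)$. The partner of $i$ has $c_j=O(1/A)$. So the cosines contribute $O(\eta/A)$ in total, and
\[\Psi_i=\frac\eta3\sin t\sum_{j\leq2m,\ j\neq i}c_j+O(\rho\alpha).\]
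Let $\tau_j$ be the representative of $t-t_j$ in $(-\pi L,\pi L]$. Then $c_j=1/\tau_j+O(1/L)$. The $\tau_j$ are at least $2\pi A$ apart and satisfy $|\tau_j|\geq\pi A$. Thus the positive numbers $1/\tau_j$ add up to at most
\[\frac{\log M+O(1)}{2\pi A}=\frac\rho{2\pi}+O(1/A),\]
and so do the moduli of the negative ones. If $i=2m$, then all the $\tau_j$ are positive because $2m\leq M$, and the sum equals $\rho/(2\pi)+O(1/A)$ because $2m\geq M/2$. Since $\alpha=\frac\eta3\cdot\frac\rho{2\pi}$, we obtain
\begin{equation}\label{far}
|\Psi_i|\leq\alpha+C\rho\alpha\quad\text{for all }i,\qquad\Psi_{2m}=\alpha\sin t+O(\rho\alpha).
\end{equation}

{\it Step 3: nonnegativity outside $W$.} Let $(t,s)\notin W$ lie in the $i$-th cell, and put $\tau:=t-t_i$ and $H:=h(\tau)$. By (\ref{tiny}) and (\ref{mass}),
\begin{equation}\label{near}
f=\beta(1-H)+H(1-H\gamma_i)+O(e^{-A/10}),\qquad|\kappa*\nu_i|\leq\frac{C\eta}{1+|\tau|}.
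\end{equation}
As $A$ is large, $H\geq c/(1+\tau^2)$ for $|\tau|\leq\rho^{-2}$.

Suppose $|\tau|\leq1$. Then either $\gamma_i=9/10$, or $H\leq1-c\rho^2$, or $\gamma_i\leq(1+\eta)(1-c\rho^2)$. In each case $f\geq c\rho^2$, so $p\geq c\rho^2-C\rho^3>0$.

Suppose $|\tau|\geq1$. Then $1-H\gamma_i\geq c$, and as $\beta_0$ is small, $f\geq\beta_0+cH-C\rho\alpha$. Also $\eta/|\tau|\leq C\rho H$ if $|\tau|\leq\rho^{-2}$, while $\eta/|\tau|\leq\rho^5\leq C\rho\alpha$ otherwise. With (\ref{far}) this gives
\[p\geq\beta_0-\alpha-C\rho\alpha=(\sqrt\rho-C\rho)\alpha>0.\]
Hence $p=p_\phi$. Finally, (\ref{wave}) follows from (\ref{far}) and (\ref{near}), since $\tau\geq\pi A/2$ on $\Delta_m$.
\end{proof}

\subsection{Choosing the degrees}

\begin{lem}\label{lemDeg}
Suppose that $\D$ is not thin, and fix $M$. There is a sequence of tuples $(d_0,\ldots,d_M)\in\D^{M+1}$, either all increasing or all decreasing, along which $e_m:=|d_m-d_0|$ satisfies
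\[e_1\to\infty,\qquad e_{m+1}/e_m\to\infty\quad(1\leq m<M),\qquad e_M/d_0\to0.\]
\end{lem}
\begin{proof}
If $[N,2N]$ contains at least $k^2$ elements of $\D$, then one of its $k$ equal subintervals contains at least $k$. So there are sets $X_0\subset\D$ with $\#X_0\to\infty$ and $\diam X_0/\min X_0\to0$.

Repeatedly bisect the convex hull and keep a half with the most points. This gives $X_0\supset\cdots\supset X_k$ with $\diam X_{i+1}\leq\frac12\diam X_i$, $\#X_k\geq2$, and $k\to\infty$. Choose $d_0\in X_k$, and $z_i\in X_i$ with $|z_i-d_0|\geq\frac12\diam X_i$. Then
\[|z_i-d_0|\geq2^{l-1}|z_{i+l}-d_0|\geq2^{l-1}.\]
At least half of the $z_i$ lie on the same side of $d_0$. Select $M+1$ of these whose indices are at least $\lfloor k/(2M+2)\rfloor$ apart. Discard the one nearest to $d_0$, and call the others $d_1,\ldots,d_M$ in order of distance from $d_0$. Along a subsequence the side is always the same.
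\end{proof}

\subsection{From the model to the box}\label{secTransfer}

Keep $\rho,\beta,A$ fixed. In this subsection, limits are taken along the tuples of Lemma \ref{lemDeg} unless stated otherwise. Put
\[x_1=\cos\theta_1,\quad x_2=\cos\theta_2,\quad\theta\in[0,\pi]^2,\qquad y:=\theta_1+\theta_2,\quad z:=\theta_1-\theta_2.\]
In this way functions of $\theta$ are viewed as functions on $\Omega$. The {\it degree} of $e^{\ii(k_1\theta_1+k_2\theta_2)}$ is $|k_1|+|k_2|$. Thus $e^{\ii(ay+bz)}$ has degree $2\max(|a|,|b|)$.

Let $R:=\lfloor d_0/(2L+1)\rfloor$, $r_1:=\sqrt{e_1}$, and $r_i:=\sqrt{e_{i-1}e_i}$ for $2\leq i\leq M$. Set
\[\omega_i:=\begin{cases}\lfloor(d_0+r_i)/2\rfloor&\text{in the increasing case,}\\ \lfloor(d_0-r_i)/4\rfloor&\text{in the decreasing case.}\end{cases}\]
With $t:=LRy$ and $s_j:=\omega_{\lceil j/2\rceil}z-\pi j$, define
\[G:=\beta\Big(1-\sum_jh_j(t)\Big)+\sum_jh_j(t)\big(1-h_j(t)g(s_j)\big).\]
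This is a convex combination of $\beta$ and numbers in $[\frac1{10},1]$, so
\begin{equation}\label{Gbounds}
\min(\beta,\tfrac1{10})\leq G\leq1,\qquad|G-\beta|\leq\sum_jh_j(t).
\end{equation}
The function $G$ does not depend on $m$. We show that at degree $d_m$ it behaves like the model with $2m$ active strips.

Fix $m\in[M/4,M/2]$. For a function $\Phi(t,s,\phi)$ on $\T_L\times\T\times\T^m$, let $\Phi^\sharp$ be the function of $\theta\in\T^2$ obtained by substituting
\[t=LRy,\qquad s=\omega_1z,\qquad\phi_i=(\omega_1-\omega_i)z.\]
Under this substitution $s-a_j$ becomes $s_j$ for $j\leq2m$. We apply it to $f(t,s,\phi):=f_\phi(t,s)$ and $p(t,s,\phi):=p_\phi(t,s)$.

Call a sequence of trigonometric polynomials in $\theta$ {\it high} if it is uniformly bounded and the least degree of its characters exceeds $d_m$ by an amount tending to $+\infty$. We have $r_i=o(e_m)$ for $i\leq m$, and $r_i/e_m\to\infty$ for $i>m$. So for a fixed character $\Phi=e^{\ii(lt/L+l's+\bk\cdot\phi)}$, the degree of $\Phi^\sharp$ is $2\max(|l|R,\,|l'\omega_1+o(e_m)|)$. Also $2R\sim d_m/(L+\frac12)$. In the increasing case $2\omega_1=d_m-e_m+o(e_m)$, and in the decreasing case $4\omega_1=d_m+e_m+o(e_m)$. In both cases it follows that
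\begin{equation}\label{band}
\deg\Phi^\sharp-d_m\to\begin{cases}-\infty&\text{if }|l|\leq L\text{ and }|l'|\leq1,\\ +\infty&\text{otherwise.}\end{cases}
\end{equation}

Now consider a strip $j>2m$. In the increasing case $h_j(t)^2(g(s_j)-g_0)$ is high, and we put $\tilde g:=g_0$. In the decreasing case $4\omega_{\lceil j/2\rceil}-d_m\to-\infty$, and we put $\tilde g:=g$. Define
\[b_m:=\sum_{j>2m}h_j(t)^2\big(\tfrac9{10}-\tilde g(s_j)\big),\qquad\Pi_m:=p^\sharp+b_m.\]
Then $0\leq b_m\leq\sum_{j>2m}h_j(t)^2$. For an active strip, $h_j(t)^2\cos2s_j$ is high by (\ref{band}). Consequently
\begin{equation}\label{Ghigh}
G-f^\sharp-b_m\quad\text{is high.}
\end{equation}

\begin{lem}\label{lemTransfer}
For every bounded measurable $v\geq0$ on $\Omega$,
\[\limsup\|T_{d_m}(vG)-v\Pi_m\|_2\leq C\|v\|_\infty e^{-A/10}.\]
\end{lem}
\begin{proof}
The functions $G$ and $\Pi_m$ are uniformly bounded and $T_{d_m}$ is $1$-Lipschitz. Also $v$ is an $L^2$ limit of squares of polynomials that are at most $\|v\|_\infty$ on $\Omega$. So we may assume that $v$ is the square of a polynomial.

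Let $\psi$ be a Fej\'er mean of $I_{(0,\pi)}$ on $\T$. It is a trigonometric polynomial with $\psi\geq0$ and $\psi(\theta)+\psi(-\theta)=1$, and it can be taken arbitrarily close to $I_{(0,\pi)}$ in $L^2$.

{\it Step 1: if $\Theta$ is high, then $\|S_{d_m}(v\Theta)\|_2\to0$.} For $q\in\R[\x]_{d_m}$,
\[\langle v\Theta,q\rangle=\int_{[0,\pi]^2}\Theta\,\tilde q\,d\theta,\qquad\tilde q:=\sin\theta_1\sin\theta_2\int vq\,dx_3\cdots dx_n.\]
Here $\tilde q$ is a trigonometric polynomial of degree at most $d_m+\deg v+2$, and $\|\tilde q\|_{L^2(\T^2)}\leq C\|v\|_\infty\|q\|_2$. Replace the indicator of $[0,\pi]^2$ by $\psi(\theta_1)\psi(\theta_2)$. This changes the integral by an arbitrarily small multiple of $\|q\|_2$, uniformly along the sequence. For fixed $\psi$, the new integral over $\T^2$ eventually vanishes for all $q$, since $\Theta$ is high.

{\it Step 2: the $L^2$ distance from $v\Pi_m$ to $\Sigma_{d_m}$ tends to $0$.} For $\xi$ in the grid $(\frac{2\pi}N\Z)^m\subset\T^m$ let
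\[\chi_\xi(\phi):=\prod_{i=1}^m\Big|\frac1N\sum_{k=0}^{N-1}e^{\ii k(\phi_i-\xi_i)}\Big|^2.\]
Then $\sum_\xi\chi_\xi=1$, and $\sum_\xi\chi_\xi(\phi)\dist(\phi,\xi)\to0$ uniformly as $N\to\infty$. So $p_N:=\sum_\xi\chi_\xi p_\xi$ tends to $p$ uniformly, and it suffices to treat $p_N^\sharp+b_m$ with $N$ fixed.

Write $p_\xi=2a(t)+b(t)e^{\ii s}+\overline{b(t)}e^{-\ii s}$. Nonnegativity means $a\geq|b|$. By (F4),
\[\begin{pmatrix}a&b\\ \bar b&a\end{pmatrix}=Y^*Y,\qquad\text{and hence}\qquad p_\xi=\Big\|Y\binom1{e^{\ii s}}\Big\|^2,\]
with $Y$ of degree at most $L$ in $e^{\ii t/L}$. The scalar case of (F4) applies to $\frac9{10}-\tilde g$. Thus $p_N^\sharp+b_m=\sum_k|q_k|^2$ for a fixed number of uniformly bounded trigonometric polynomials $q_k$ in $y$ and $z$.

The $y$-frequencies of each $q_k$ lie in an interval of length $LR$. Its $z$-frequencies lie in an interval of length $\omega_1+o(e_m)$ or, in the decreasing case, of length $2\omega_i$ with $i>m$. Each of these lengths falls short of $d_m/2$ by an amount tending to infinity. After multiplying $q_k$ by a character that centers its frequencies, we therefore have $\deg q_k-d_m/2\to-\infty$. Put
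\[\hat q_k(\theta):=\sum_{\varepsilon_1,\varepsilon_2=\pm1}\psi(\varepsilon_1\theta_1)\psi(\varepsilon_2\theta_2)\,q_k(\varepsilon_1\theta_1,\varepsilon_2\theta_2).\]
This function is even in each variable, so it is a complex polynomial in $x_1,x_2$ of total degree at most $\deg q_k+2\deg\psi$. Hence $v\sum_k|\hat q_k|^2\in\Sigma_{d_m}$ eventually. Finally, $|\hat q_k|\leq\|q_k\|_\infty$ and $|\hat q_k-q_k|\leq2\|q_k\|_\infty(1-\psi(\theta_1)\psi(\theta_2))$. The last bound can be made arbitrarily small in $L^2(\Omega,\lambda)$, which proves Step 2.

{\it Step 3: a nonnegative multiplier.} Let $\nu_\xi^N\geq0$ be the $N$-th Fej\'er mean, in both variables, of the measure $\nu_\xi$ of Lemma \ref{lemModel}. It is a density for normalized Haar measure. Consider the nonnegative trigonometric polynomial
\[w(t,s,\phi):=\frac1{2L+1}\sum_\xi\chi_\xi(\phi)\,\nu^N_\xi(t,s).\]
As $N\to\infty$, the difference between the $V$-component of $\nu_\xi^N/(2L+1)$ and $\kappa*\nu_\xi=p_\xi-f_\xi$ tends to $0$, uniformly in $\xi$. Moreover $\int p_\xi\,d\nu_\xi=0$, the mass of $\nu_\xi$ is less than $2L+1$, and $\sum_{j>2m}h_j^2\leq9e^{-A/5}$ on its support by (\ref{tiny}). Given $\epsilon>0$, we can therefore fix $N$ so that for every $\phi$:
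\begin{itemize}
\item the $V$-component of $w$ is uniformly within $\epsilon$ of $p-f$;
\item the mean over $(t,s)$ of $\Phi:=w\,(p+\sum_{j>2m}h_j^2)$ is at most $\epsilon+9e^{-A/5}$.
\end{itemize}
The first property, together with (\ref{band}) and (\ref{Ghigh}), gives
\begin{equation}\label{kkt}
|\Pi_m-G-w^\sharp-\Theta|\leq\epsilon\qquad\text{for some high }\Theta.
\end{equation}
A fixed character with $(l,l')\neq(0,0)$ eventually has mean zero on $\T^2$ after substitution. Approximating $\Phi$ uniformly by trigonometric polynomials, we see from the second property that the mean of $\Phi^\sharp$ on $\T^2$ has upper limit at most $\epsilon+9e^{-A/5}$. Since $0\leq w^\sharp\Pi_m\leq\Phi^\sharp$ and the Jacobian $\sin\theta_1\sin\theta_2$ is at most $1$,
\begin{equation}\label{slack}
\limsup\langle vw^\sharp,v\Pi_m\rangle\leq C\|v\|_\infty^2(\epsilon+e^{-A/5}).
\end{equation}

{\it Step 4: comparison.} Let $u^*:=T_{d_m}(vG)$, which stays bounded in $L^2$. By (\ref{vi}) and Step 2, $\langle vG-u^*,v\Pi_m-u^*\rangle\leq o(1)$. Hence
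\[\|v\Pi_m-u^*\|_2^2\leq\langle v(\Pi_m-G),\,v\Pi_m-u^*\rangle+o(1).\]
Insert (\ref{kkt}). The term with $\Theta$ tends to $0$ by Steps 1 and 2. Also $\langle vw^\sharp,u^*\rangle\geq0$, because $u^*\geq0$ on $\Omega$. So
\[\|v\Pi_m-u^*\|_2^2\leq\langle vw^\sharp,v\Pi_m\rangle+\epsilon\|v\|_2\|v\Pi_m-u^*\|_2+o(1).\]
Apply (\ref{slack}) and let $\epsilon\to0$.
\end{proof}

As $A\to\infty$ the perturbation $G-\beta$ becomes negligible. The amplitude of the oscillation (\ref{wave}) stays the same, and the intervals $\Delta_m$ keep covering a fixed proportion of the circle. This gives the following instability.

\begin{prop}\label{propOsc}
Let $n\geq2$ and suppose that $\D$ is not thin. For every $\delta\in(0,1)$ there is $\rho>0$ with the following property. For every bounded measurable $v\geq0$ there are uniformly bounded functions $U_k\geq1$, with $\|U_k-1\|_1\to0$, such that for both signs and every measurable $F\subset\{v>0\}$,
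\[\liminf_{k\to\infty}\lambda\big\{\x\in F:\ \pm(T_d(vU_k)-v)>\delta v\text{ for some }d\in\D,\ d\geq k\big\}\geq\rho\,\lambda(F).\]
For some absolute constant $\delta=\delta_0$, the same holds with $0\leq U_k\leq1$ in place of $U_k\geq1$.
\end{prop}
\begin{proof}
Fix $\rho\leq\rho_0$ and $\beta\in[\beta_0,1]$. The subset
\[\bigcup_{M/4\leq m\leq M/2}\{t\in\Delta_m:\ \pm\sin t\geq1-\rho\}\]
of $\T_L$ has normalized measure at least $c\sqrt\rho\geq2\rho$. Let $E^\pm\subset\Omega$ be its preimage under $t=LRy$. By (\ref{wave}) and (\ref{tiny}), at each point of $E^\pm$ there is an $m$ with
\begin{equation}\label{big}
\pm(\Pi_m-\beta)\geq(1-C\rho)\alpha.
\end{equation}
By the Riemann--Lebesgue lemma, $t$ becomes equidistributed in $\T_L$ on each cube as $R\to\infty$. The mean of $\sum_jh_j$ on $\T_L$ is at most $C/A$.

Take $A=A_k\to\infty$, let $U_k:=G/\beta$, and apply Lemma \ref{lemTransfer} to $v/\beta$. For each $k$, choose the tuple far enough along the sequence that all $d_m\geq k$ and the following hold:
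\begin{itemize}
\item $\|U_k-1\|_1\leq C/(\beta A_k)$, which is possible by (\ref{Gbounds});
\item the sets $E^\pm=E_k^\pm$ fill at least a fraction $\rho$ of each dyadic cube of generation $k$ in $\Omega$;
\item the error $\mathcal E_k:=\max_{M/4\leq m\leq M/2}|T_{d_m}(vU_k)-v\Pi_m/\beta|$ satisfies
\[\|\mathcal E_k\|_2^2\leq C\beta^{-2}\|v\|_\infty^2\,Me^{-A_k/5}+1/k.\]
\end{itemize}
Since $M\leq e^{\rho A_k}$ and $\rho<1/5$, we have $\|\mathcal E_k\|_2\to0$. So the part of $F$ where $\mathcal E_k>\rho\alpha v/\beta$ has measure tending to $0$. Approximating $F$ by finite unions of dyadic cubes gives $\liminf_k\lambda(F\cap E_k^\pm)\geq\rho\lambda(F)$. At the points of $F\cap E_k^\pm$ where $\mathcal E_k\leq\rho\alpha v/\beta$, inequality (\ref{big}) gives an $m$ with
\[\pm(T_{d_m}(vU_k)-v)>(1-\sqrt\rho)\frac\alpha\beta\,v.\]

For the first statement take $\beta=\beta_0$, with $\rho$ so small that $(1-\sqrt\rho)/(1+\sqrt\rho)\geq\delta$. Then $U_k\geq1$ by (\ref{Gbounds}). For the second take $\beta=1$, $\rho=\rho_0$ and $\delta_0:=(1-\sqrt{\rho_0})\rho_0^4/(6\pi)$.
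\end{proof}

\subsection{Generic densities and geometric objects}

\noindent{\bf Proof of Theorem \ref{main}(b):}
Fix a rational $\delta\in(0,1)$, and let $\rho$ be given by Proposition \ref{propOsc} for $\delta':=(1+\delta)/2$. Put
\[Z_l^\pm(u):=\{\x:\ \pm(T_du-u)>\delta u\text{ for some }d\in\D,\ d\geq l\}.\]
For $l\in\N$ and a dyadic cube $Q\subset\Omega$, let $\mathcal O(\delta,l,Q)$ be the set of $u\in L^2_+$ such that $\lambda(Q\cap Z_l^\pm(u))>\frac\rho2\lambda(Q)$ for both signs. This set is open, by the continuity of each $T_d$ and Fatou's lemma.

It is also dense. Let $v$ be bounded and strictly positive, and let $U_k$ be as in Proposition \ref{propOsc}. Then $vU_k\to v$ in every $L^q$, $q<\infty$. At a point where $|U_k-1|<(\delta'-\delta)/2$, the inequality $\pm(T_d(vU_k)-v)>\delta'v$ implies $\pm(T_d(vU_k)-vU_k)>\delta vU_k$. Hence $vU_k\in\mathcal O(\delta,l,Q)$ for large $k$.

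By Baire's theorem, the intersection of these countably many sets is a dense $G_\delta$. For $u$ in the intersection, each $Z_l^\pm(u)$ fills a fixed fraction of every dyadic cube. It therefore has full measure, by Lebesgue's density theorem. Let $l\to\infty$ and then $\delta\to1$. As $T_du\geq0$, we get $\liminf T_du=0$ and $\limsup T_du\geq2u$ almost everywhere.

Since $U_k\geq1$, the same argument applies in the closed subset $\{u\geq1\}$ of the Fr\'echet space $\bigcap_{q<\infty}L^q$, where bounded functions are dense. This proves the last claim.\hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{main}(c):}
Let $\rho$ correspond to $\delta_0$ in Proposition \ref{propOsc}, and now put
\[Z_l^\pm(u):=\{\x:\ \pm(T_du-1)>\delta_0\text{ for some }d\in\D,\ d\geq l\}.\]
We construct compact sets $\Omega=K_0\supset K_1\supset\cdots$. Given $K_{l-1}$, say that $u$ has property $(*)_l$ if
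\[\lambda(Q\cap Z_l^\pm(u))>\tfrac\rho2\,\lambda(Q\cap K_{l-1})\]
for both signs and every dyadic cube $Q$ of generation $l$ with $\lambda(Q\cap K_{l-1})>0$. If $u$ has this property and $u_i\to u$ weakly in $L^2$, then $u_i$ has it for large $i$. This follows from Fatou's lemma, because $T_du_i\to T_du$ uniformly for each $d$.

Apply the second statement of Proposition \ref{propOsc} to $v=I_{K_{l-1}}$. For large $k$, the function $vU_k$ has property $(*)_l$ and $\int v(1-U_k)d\lambda$ is as small as we wish. Since $0\leq U_k\leq1$, the function $vU_k$ is a weak limit of indicator functions of compact subsets of $K_{l-1}$. To see this, choose in each cube $Q'$ of a fine grid a compact subset of $Q'\cap K_{l-1}$ with measure close to $\int_{Q'}vU_k\,d\lambda$. So there is a compact $K_l\subset K_{l-1}$ such that $I_{K_l}$ has property $(*)_l$ and $\lambda(K_{l-1}\setminus K_l)$ is as small as we wish.

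Each property $(*)_l$ is open in $L^2$. Choose the successive losses of measure so small that $K:=\bigcap_lK_l$ satisfies $\lambda(\Omega\setminus K)<\epsilon$ and $I_K$ has all the properties $(*)_l$. The sets $Z_l^\pm(I_K)$ decrease with $l$. Hence, for each $l$, we have $\lambda(Q\cap Z_l^\pm(I_K))\geq\frac\rho2\lambda(Q\cap K)$ for all dyadic cubes of generation at least $l$. By Lebesgue's density theorem, almost every point of $K$ lies in all the sets $Z_l^\pm(I_K)$.\hfill$\Box$

\begin{rem}
{\rm Divergence requires slow convergence in $L^2$. Suppose that the sets $\mathcal C_d$ increase with $d$, and let $\epsilon_d:=\|u-T_du\|_2$. By (\ref{vi}), $\|T_du-T_{d'}u\|_2^2\leq\epsilon_d^2-\epsilon_{d'}^2$ for $d<d'$. The dyadic decomposition of Rademacher and Menshov then gives
\[\Big\|\max_{2^k\leq d\leq2^{k+1}}|T_du-T_{2^k}u|\Big\|_2^2\leq(k+1)^2\big(\epsilon_{2^k}^2-\epsilon_{2^{k+1}}^2\big).\]
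So the full sequence converges almost everywhere whenever $\sum_kk\,\epsilon_{2^k}^2<\infty$.}
\end{rem}

\section{Conclusion}

For Lebesgue measure on a box of dimension at least two, the subsequence in the pointwise convergence result of \cite{hlm} can be dropped for the unconstrained estimate, but not for the nonnegative one. For the latter, a set of degrees works for all square integrable densities exactly when it is a finite union of lacunary sequences. Stronger positivity certificates do not help, since the examples include the exact nonnegativity constraint.

Several cases are not settled here. The construction uses two variables, and it does not produce continuous densities. The divergence results do not cover the localizing matrix relaxation, whose feasible polynomials may take negative values. Finally, the constant $\delta_0$ is small, so Theorem \ref{main}(c) does not decide whether the shape estimates $\{T_dI_K\geq1/2\}$ can misclassify almost every point of $K$ infinitely often.

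\end{document}
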